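# The price of valid inference after label-blind selection in weakly collinear designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals that remain valid after every variable selection procedure can be wider than conventional ones by a factor of order $\sqrt p$, where $p$ is the number of candidate predictors. We show that this factor can fall to a power of $\log p$ if the procedure, otherwise arbitrary and unknown, does not use the names of the predictors. We assume Gaussian errors and a design that is symmetric in the predictors and weakly collinear apart from $k$ directions. For every fixed coefficient vector and every such "label-blind" procedure, one system of recentered intervals covers all selected submodel coefficients with high probability. Its widening factor is $O(\sqrt{D+k}\,\log^2p)$, where $D$ is the number of cells of length $\sqrt{\log p}$ occupied by the standardized coefficients. The result covers a near-Scheffé design of Berk et al. (2013), and Gaussian designs with $n\ge Cp\log^2p$. For bounded coefficients, a large constant ratio $n/p$ suffices. In the near-Scheffé design we prove that the factor $\sqrt D$ is necessary, and that $\sqrt p$ is necessary without label-blindness. For arbitrary designs, including $p>n$, we obtain a polylogarithmic factor when the standardized coefficients are drawn independently from an unknown log-concave distribution with bounded second moment.

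## 1. Introduction: What does universal validity pay for?

A regression model is often chosen by a mixture of algorithms, plots and second thoughts that nobody could write down afterwards. Inference for such a model has to be valid without knowledge of the selection procedure. Berk, Brown, Buja, Zhang and Zhao (2013) achieved this by replacing the usual critical value with a "PoSI constant" that protects all coefficients in all submodels at once. They also found that this constant can be of order $\sqrt p$, the order of Scheffé's constant. The phenomenon is not exotic. As we verify below, it occurs for independent Gaussian predictors when $n$ is proportional to $p$.

It is natural to ask what this large premium buys. The class of all selection procedures contains procedures that are tailored to the true coefficient of each individual predictor. The lasso, stepwise search, AIC, BIC and significance hunting have no such knowledge: they treat the predictors alike. So does a human analyst who explores the data with the columns shuffled and their names hidden. We call such procedures *label-blind*. A few predictors, such as a treatment or an intercept, may keep their names.

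For intervals centered at least squares estimates, label-blindness is of no help. Significance hunting is label-blind, and under the global null it requires the full PoSI constant. We show that the situation changes once the intervals may be recentered.

In outline, the framework is as follows. The targets are the submodel coefficients of Berk et al. (2013), and the errors are Gaussian. The design is symmetric in the unnamed predictors. Apart from a few directions, it is weakly collinear in a sense made precise in Section 2.3. Then the square of the necessary widening is governed by the number $D$ of *distinguishable effect sizes*, in place of the number $p$ of predictors. For the pooling design of Section 5.1, which belongs to the near-Scheffé family of Berk et al., the orders of the optimal widening factors are as follows, up to powers of $\log p$.

| Selection procedures | Standardized coefficients | Widening factor |
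|---|---|---|
| all | $\lVert\beta\rVert_\infty\le3\sqrt{\log p}$ | $\sqrt p$ |
| all label-blind | $\lVert\beta\rVert_\infty\le3\sqrt{\log p}$ | $1$ |
| all label-blind | $\lVert\beta\rVert^2\le p$ | $p^{1/6}$ |
| all label-blind | at most $D$ effect sizes | $\sqrt D$ |

These are frequentist statements about fixed coefficients. The analyst sees all the data, without added noise, and the intervals use no knowledge of the procedure or of $D$. A second theorem removes the symmetry and collinearity conditions on the design, at the cost of assuming independent coefficients from an unknown log-concave distribution.

The simultaneous approach has been developed by Bachoc, Leeb and Pötscher (2019), Bachoc, Preinerstorfer and Steinberger (2020) and Kuchibhotla et al. (2020). Bachoc, Blanchard and Neuvial (2018) studied the PoSI constant under restricted isometry, and their lower bounds show that weak collinearity alone does not make it small. Shorter intervals are available when the procedure is known [Lee et al. (2016), Zrnic and Fithian (2024)] or sees only a noisy copy of the data [Tian and Taylor (2018), Rasines and Young (2023)]. A recentered confidence ball protects against all procedures, but an honest ball cannot have radius of smaller order than $p^{1/4}$ [Li (1989)].

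Our starting point is the familiar fact that a posterior under the correct prior needs no adjustment for selection [Dawid (1994)]. Empirical Bayes versions for selected normal means include Efron (2011), Woody, Padilla and Scott (2022) and Hoff and Tokdar (2025). The link between symmetric rules and the permutation prior comes from compound decision theory [Robbins (1951), Greenshtein and Ritov (2009)]. Weinstein (2021) applies it to oracle intervals for selected means.

The obstacle in regression is that a selected contrast can align with the entire estimation error of the posterior mean. We therefore need that error to be polylogarithmic in Euclidean norm. Such accuracy is known for independent normal means [Jiang and Zhang (2009)]. For correlated designs, Fan et al. (2023) obtain excess squared error $o(p)$; see also Fan et al. (2026). Han and Zhang (2026) treat marginal posteriors, and Lee and Deb (2026) treat parametric priors. Proposition 4.1 supplies the accuracy we need. Its proof adapts the log-convexity method of Agmon and Nirenberg (1967) to the heat flow calculus of Klartag and Putterman (2021); related entropy inequalities appear in Klartag and Ordentlich (2024).

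Section 2 sets out the assumptions and Section 3 states the guarantees. Section 4 constructs the intervals. Section 5 gives examples and lower bounds, and Section 6 discusses limitations. The longer proofs are in the Appendix.

## 2. Targets, intervals and assumptions.

Throughout, $\lambda=\log p$, the letters $c,C$ denote positive absolute constants, and $p$ exceeds a sufficiently large absolute constant. Matrix norms are operator norms unless marked otherwise.

### 2.1. Submodel coefficients and recentered intervals.

Let $X$ be an $n\times p$ matrix and $Y\sim\mathcal N(\mu,\sigma^2I)$. Except in Section 3.4 we take $\sigma$ known and equal to 1. Write $\mu=X\beta+\mu_\perp$ with $\mu_\perp$ orthogonal to the columns of $X$.

For a full-rank submodel $M$ and $j\in M$, let $X_{j\cdot M}$ be the residual of $X_j$ on the other columns in $M$. Put
$$\ell_{j\cdot M}=\frac{X_{j\cdot M}}{\|X_{j\cdot M}\|},\qquad \beta_{j\cdot M}=\frac{\ell_{j\cdot M}^T\mu}{\|X_{j\cdot M}\|}.$$
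An estimate $\tilde\mu$ and a number $K$ define the intervals
$$\mathrm{CI}_{j\cdot M}(\tilde\mu,K)=\left[\frac{\ell_{j\cdot M}^T\tilde\mu\pm K}{\|X_{j\cdot M}\|}\right].$$
The PoSI intervals have $\tilde\mu=Y$, with $K$ the $1-\alpha$ quantile of $\max_{j,M}|\ell_{j\cdot M}^T(Y-\mu)|$.

A selection procedure $\hat M$ is any measurable, possibly randomized, map from the data to full-rank submodels. The event to be guaranteed is
$$\beta_{j\cdot\hat M}\in\mathrm{CI}_{j\cdot\hat M}(\tilde\mu,K)\quad\text{for all }j\in\hat M.\tag{2.1}$$

Our intervals use only the projection of $Y$ on the column space of $X$. The residual is independent of this projection, so it can be regarded as part of the randomization $\omega$ of the procedure. We may therefore use canonical coordinates, in which $X$ is $d\times p$, $d=\operatorname{rank}X$, and $\mu=X\beta$. In particular, Theorems 3.1 and 3.2 allow any fixed $\mu_\perp$.

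### 2.2. Named and anonymous predictors.

Split $\{1,\dots,p\}$ into a set $N$ of *named* predictors and a nonempty set $A$ of *anonymous* ones. For a permutation $\pi$ of $A$, let $X_\pi$ and $\beta_\pi$ be the correspondingly permuted design and coefficients, so that $X_\pi\beta_\pi=X\beta$.

**Definition.** A procedure $\hat M(X,Y)$ is *label-blind* if reordering the cases does not affect it, and permuting the anonymous columns permutes the selected set in the same way. For randomized procedures this is required in distribution.

A fixed or random design is *symmetric* if for every $\pi$ there is a row permutation $O_\pi$ such that $O_\pi X_\pi$ has the distribution of $X$.

Any procedure becomes label-blind if the cases and the anonymous columns are shuffled before it sees them.

### 2.3. Weak collinearity and the number of effect sizes.

Fix an integer $k\ge\max(|N|,1)$ and a number $R\in[1,\infty]$. We consider coefficients with $|\beta_j|\le R$ for $j\in A$. The choice $R=\infty$ imposes no restriction. Put
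$$\rho=\min\{R,12\sqrt\lambda\},\qquad\delta=\frac1{8\rho^2}.$$

**Condition W.** The matrix $X$ has rank $p$, and:

1. all but at most $k$ eigenvalues of $X^TX$ lie in $[1-\delta,1+\delta]$;
2. $((X^TX)^{-1})_{jj}\le4$ for $j\in A$;
3. $\|X\|\le p$.

The condition can be checked from the design. It puts the anonymous coefficients roughly on the scale of $t$-statistics. The exceptional eigenvalues allow for common factors and for near-collinearity of the named predictors with the rest.

Call the intervals $[i\sqrt\lambda,(i+1)\sqrt\lambda)$, $i\in\mathbb Z$, *cells*. The number of distinguishable effect sizes is
$$D(\beta)=\#\{\text{cells containing some }\beta_j,\ j\in A\}.$$
It is bounded if the anonymous coefficients are $O(\sqrt{\log p})$, or if they cluster at that resolution around a bounded number of values. Sparsity is not required.

## 3. Universally valid intervals under exchangeability.

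### 3.1. The main guarantee.

We begin with a statement for an individual design, which need not be symmetric.

**Theorem 3.1.** *Let $X$ satisfy Condition W. There are randomized statistics $\tilde\mu$ and $\hat K$, computed from $(X,Y,A,k,R)$, with the following property. Fix any $\beta$ with $|\beta_j|\le R$ for $j\in A$, and any selection procedure. Generate $Y$ with coefficient vector $\beta_\pi$, where $\pi$ is a uniformly random permutation of $A$. Then, with probability at least $1-1/p$, the event (2.1) holds with $K=\hat K$, and*
$$\hat K\le C\rho\,\log p\,\sqrt{D(\beta)\log p+k}.\tag{3.1}$$

The procedure may be designed with full knowledge of the named coefficients and of the unordered list of anonymous coefficients. By averaging, the guarantee also holds under every exchangeable distribution for $\beta_A$ on $[-R,R]^A$.

The right side of (3.1) is always $O(\sqrt{D+k}\,\log^2p)$. For fixed $R$ and $k$ it is $O(\log^{3/2}p)$.

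### 3.2. Fixed coefficients and label-blind selection.

For symmetric designs the average over permutations disappears.

**Corollary 3.1.** *Let the design be symmetric, and let $Y\mid X\sim\mathcal N(X\beta,I)$. There is one choice of $(\tilde\mu,\hat K)$ such that, for every fixed $\beta$ with $|\beta_j|\le R$ on $A$ and every label-blind procedure, (2.1) and (3.1) hold with probability at least*
$$1-1/p-\mathbf P[X\text{ violates Condition W}].$$

*Proof.* Relabel the anonymous predictors uniformly at random. Apply the construction of Theorem 3.1 in the canonical coordinates $(X^TX)^{1/2}$ and $(X^TX)^{-1/2}X^TY$, and then undo the relabeling. The resulting intervals are equivariant in distribution, and they still satisfy Theorem 3.1.

If $(X,Y)$ is generated under $\beta$, then $(O_\pi X_\pi,O_\pi Y)$ has the distribution of the data under $\beta_\pi$. By label-blindness and equivariance, the probability that Condition W, (2.1) and (3.1) all hold is therefore the same under $\beta$ and $\beta_\pi$. Average over $\pi$ and apply Theorem 3.1 conditionally on $X$. ∎

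### 3.3. Arbitrary designs.

For log-concave random effects, neither symmetry nor weak collinearity is needed. Log-concave distributions include the normal, Laplace and uniform distributions and point masses.

**Theorem 3.2.** *Let $X$ be any $n\times p$ matrix with columns of norm at most 1. Let $1\le R\le p$ and $0\le k\le p$. There is a randomized estimate $\tilde\mu$, computed from $(X,Y,k,R)$, with the following property. Suppose that $\beta=b+\gamma$, where the $b_j$ are independent draws from an unknown log-concave distribution with second moment at most $R^2$, and $\gamma$ is an unknown fixed vector with at most $k$ nonzero entries. Then, for every selection procedure, (2.1) holds with probability at least $1-1/p$ for*
$$K=C\log p\,\sqrt{R\log^{3/2}p+k}.$$

Here the probability includes the draw of $b$. The procedure need not be label-blind, and it may depend on $\gamma$ and on the distribution of the $b_j$.

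### 3.4. Unknown error variance.

Suppose that an independent estimate $\hat\sigma^2\sim\sigma^2\chi_r^2/r$ is available with $r\ge p$, and that $\beta/\sigma$ satisfies the assumptions with $R/2$ in place of $R$. Apply the constructions to $Y/\hat\sigma$ and rescale. Then the coverage probabilities in Theorems 3.1 and 3.2 still tend to one uniformly.

To see this, put $v=\sigma^2/\hat\sigma^2$. With probability tending to one, $|v-1|\le\sqrt{\lambda/p}$. Condition on such a $v$. The likelihood ratio of $\mathcal N(0,vI_d)$ to $\mathcal N(0,I_d)$ has second moment $(1-(v-1)^2)^{-d/2}$. By Cauchy–Schwarz, noncoverage is at most $p^{-1/2}p^{1/4+o(1)}$.

## 4. The structure of the recentering problem.

### 4.1. Choosing among posterior means.

For a distribution $\Pi$ on $\mathbb R^d$, define
$$\Phi_\Pi(t,x)=\log\int e^{x^T\mu-t\|\mu\|^2/2}\,\Pi(d\mu),\qquad m_\Pi(t,x)=\nabla_x\Phi_\Pi(t,x).$$
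If $\mu\sim\Pi$ and $x\sim\mathcal N(t\mu,tI)$, then $m_\Pi$ is the posterior mean and $\nabla_x^2\Phi_\Pi$ is the posterior covariance. Up to a term free of $\Pi$, $\Phi_\Pi$ is the marginal log-likelihood.

For $V\ge1$, call $\Pi$ *$V$-stable* if $\Phi_\Pi$ is finite and $\nabla_x^2\Phi_\Pi\preceq VI$ for all $x$ and all $0\le t\le1/4$. Put $T=1/(8V)$.

The next result is the main technical step. A stable prior that fits a single observation as well as the true stable prior has nearly the same posterior mean.

**Proposition 4.1.** *Let $\Pi,\Pi'$ be $V$-stable, let $\mu\sim\Pi$, and let $S\mid\mu\sim\mathcal N(T\mu,TI)$. For every $s\ge1$,*
$$\mathbf P\Big[\Phi_{\Pi'}(T,S)\ge\Phi_\Pi(T,S),\ \ \|m_{\Pi'}(T,S)-m_\Pi(T,S)\|^2>CVs\log(d+2)\Big]\le3e^{-s}.$$

For a finite family $\mathcal F$ of stable distributions, define
$$\hat\Pi\in\arg\max_{\Pi\in\mathcal F}\Phi_\Pi(T,S),\qquad\tilde\mu=m_{\hat\Pi}(T,S),\tag{4.1}$$
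with ties broken in a fixed order.

**Corollary 4.1.** *Let all members of $\mathcal F$ be $V$-stable and let $\mu\sim\Pi\in\mathcal F$. Given $\mu$, let $S\sim\mathcal N(T\mu,TI)$ and $Y^*\sim\mathcal N(\mu,I)$ be independent. Let $\ell_1,\dots,\ell_p$ have norm at most 1 and be functions of $S$ and of independent randomization. For an absolute constant $C_1$ and all $s\ge1$,*
$$\mathbf P\Big[\max_j|\ell_j^T(Y^*-\tilde\mu)|>C_1\sqrt{Vs\log(d+2)}\Big]\le5p|\mathcal F|e^{-s}.$$

*Proof.* Given $S$, the cumulant generating function of $\mu$ is $x\mapsto\Phi_\Pi(T,S+x)-\Phi_\Pi(T,S)$. Its Hessian is at most $VI$. Hence $\ell_j^T(Y^*-m_\Pi)$ is conditionally sub-Gaussian with variance proxy $V+1$. Its absolute value exceeds $2\sqrt{Vs}$ with probability at most $2e^{-s}$. To bound $\|\tilde\mu-m_\Pi\|$, apply Proposition 4.1 to each $\Pi'\in\mathcal F$. ∎

### 4.2. A pilot and an imaginary replicate.

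After selection has taken place, draw $Z'\sim\mathcal N(0,I)$ and set
$$Y_0=Y+\sqrt{T/(1-T)}\,Z',\qquad S=Y-(1-T)Y_0.\tag{4.2}$$
Given $\mu$, the vectors $Y_0\sim\mathcal N(\mu,I/(1-T))$ and $S\sim\mathcal N(T\mu,TI)$ are independent. This is the usual Gaussian splitting device [Rasines and Young (2023)]. Here it is internal to the construction, and nothing is withheld from the analyst. We update candidate priors by the pilot $Y_0$ and compare them on $S$. The same conditional likelihood is used for another purpose by Gao et al. (2021).

In the proofs we also use an unobserved independent replicate $Y^*\sim\mathcal N(\mu,I)$. Since $Y^*-\mu$ is independent of the selection,
$$\mathbf P\Big[\max_{j\in\hat M}|\ell_{j\cdot\hat M}^T(Y^*-\mu)|>3\sqrt\lambda\Big]\le p^{-2}.\tag{4.3}$$
It therefore suffices to predict the selected contrasts of $Y^*$.

The benefit is that prediction errors are functions of $\mathcal O=(Y,Y^*,Z',\omega)$. The distribution of $\mathcal O$ is determined by that of
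$$\bar Y=(Y+Y^*)/2\sim\mathcal N(\mu,I/2).$$
Thus priors have to be compared only after Gaussian smoothing.

### 4.3. Two properties of smoothed distributions.

Let $f_G$ be the density of $G*\mathcal N(0,1/4)$.

**Lemma 4.1.** *Let $\mathcal C$ be a class of distributions on $\mathbb R$, each giving mass at least $1-p^{-20}$ to a fixed union of $m$ cells. There is a subset $\mathcal G\subset\mathcal C$ with $|\mathcal G|\le e^{Cm\lambda^2}$ such that every $G_0\in\mathcal C$ has some $G\in\mathcal G$ with*
$$\max\{\|f_G-f_{G_0}\|_1,\|f_G-f_{G_0}\|_\infty\}\le p^{-11}.$$

**Lemma 4.2.** *Let $b\in\mathbb R^q$, $q\le p$, have entries occupying $D$ cells, and let $G_0$ be their empirical distribution. Let $W=b_\pi+g/2$, with $\pi$ a uniform permutation and $g\sim\mathcal N(0,I_q)$ independent. For every Borel set $B$,*
$$\mathbf P[W\in B]\le p^{-2}+e^{CD\lambda^2}\int_B\prod_jf_{G_0}(w_j)\,dw.$$

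Lemma 4.1 is an entropy bound of a familiar kind [see Jiang and Zhang (2009)]. Han and Niles-Weed (2024) compare permutation mixtures with product measures by other means, with bounds free of $p$ for bounded coefficients. We give short proofs because we need the dependence on the number of occupied cells.

### 4.4. The intervals of Theorem 3.1.

Work in canonical coordinates, so that $X$ is square. Put $V=3\rho^2$ and $T=1/(8V)$.

**Step 1: Separate the exceptional directions.** Replace by 1 each singular value of $X$ whose square lies outside $[1-\delta,1+\delta]$. Let $U$ consist of the anonymous columns of the resulting matrix, and put $U'=X_A-U$. Then
$$\|U^TU-I\|\le\delta,\qquad\|U'\|\le2p,\qquad\operatorname{rank}U'\le k.$$
The space $L=\operatorname{span}(U',X_N)$ has dimension at most $2k$, and
$$\mu=U\beta_A+\nu,\qquad\nu=U'\beta_A+X_N\beta_N\in L.\tag{4.4}$$
Fix a cubic lattice $L_0$ in $L$ with mesh $p^{-3}$.

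**Step 2: Locate the coefficients.** Form (4.2) and put
$$z=(X^{-1}Y_0)_A,\qquad\mathcal Z=\{b:\|b-z\|_\infty\le12\sqrt\lambda\}.$$
Let $\hat{\mathcal I}$ be the set of cells whose index is within 7 of that of a cell containing some $z_j$.

**Step 3: Form the candidates.** For each finite set $\mathcal J$ of cells, fix a net $\mathcal G(\mathcal J)$ from Lemma 4.1 for the class of all distributions on $[-R,R]\cap\bigcup\mathcal J$.

Take any $G\in\mathcal G(\hat{\mathcal I})$ and any $\nu\in L_0$ with $\|Y_0-Uz-\nu\|\le2p$. Let $\Pi_{G,\nu}$ be the distribution of $Ub+\nu$ when the distribution of $b$ is proportional to
$$\mathbf 1\{b\in\mathcal Z\}\exp\Big(-\frac{1-T}2\|Y_0-Ub-\nu\|^2\Big)\prod_{j\in A}G(db_j).\tag{4.5}$$
Discard the pairs for which (4.5) has no mass. The remaining distributions form a family $\mathcal F$, determined by $Y_0$, with
$$|\mathcal F|\le\exp\{C(|\hat{\mathcal I}|\lambda^2+k\lambda)\}.\tag{4.6}$$

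**Step 4: Choose the center and the constant.** Define $\tilde\mu$ by (4.1), or put $\tilde\mu=Y$ if $\mathcal F$ is empty. With a sufficiently large absolute constant $C_2$, put
$$s=C_2(|\hat{\mathcal I}|\lambda^2+k\lambda),\qquad\hat K=C_1\sqrt{Vs\log(p+2)}+3\sqrt\lambda.\tag{4.7}$$

The small value of $\delta$ is needed for the following fact.

**Lemma 4.3.** *Every member of $\mathcal F$ is $V$-stable.*

## 5. Illustrative examples and lower bounds.

### 5.1. Example 1: Selective pooling.

Let $n=p$ and
$$X^\circ=(e_1,\dots,e_{p-1},p^{-1/2}\mathbf 1),\qquad N=\{p\}.$$
This is the design of Berk et al. (2013, Section 6.2) with their parameter equal to $p^{-1/2}$. It is a one-way layout with an intercept and reference group $p$.

Dropping a dummy variable pools its group with the reference group. If $p\in M$ and $B=M^c\cup\{p\}$, then
$$\ell_{p\cdot M}=\mathbf 1_B/\sqrt{|B|}.\tag{5.1}$$
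Pooling the groups with positive errors shows that the PoSI constant is at least $(\pi^{-1/2}+o(1))\sqrt p$.

The design is symmetric. All but two eigenvalues of its Gram matrix equal 1, and $\|X^\circ\|\le\sqrt2$. For $j<p$ the full-model estimate $Y_j-Y_p$ has variance 2. Thus Condition W holds with $k=2$ and $R=\infty$. For *every* $\beta$, Corollary 3.1 gives
$$\hat K\le C\sqrt{D(\beta)}\,\log^2p.\tag{5.2}$$
Occupying many cells requires large coefficients: $D(\beta)\le C(1+\|\beta\|^{2/3})$. So (5.2) is $O(p^{1/6}\log^2p)$ on the ball $\|\beta\|^2\le p$.

### 5.2. Example 2: Gaussian designs.

Let the entries of $X$ be independent $\mathcal N(0,1/n)$. This design is symmetric. Its singular values lie within $2\sqrt{p/n}$ of 1 with probability at least $1-2e^{-p/2}$ [Davidson and Szarek (2001)]. Condition W holds on this event if
$$n\ge1600\rho^4p.$$
Corollary 3.1 therefore applies to all $\beta$ when $n\ge Cp\log^2p$. It applies to anonymous coefficients bounded by $R$ when $n\ge1600R^4p$.

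**Proposition 5.1.** *Fix $\alpha\in(0,1)$ and let $2p\le n=o(p^2)$. With probability tending to one, the PoSI constant of the Gaussian design is at least $cp/\sqrt n$.*

For fixed $R$ and $k$ and a sufficiently large fixed ratio $n/p$, recentering thus lowers the factor needed for label-blind procedures from order $\sqrt p$ to $O(\log^{3/2}p)$.

### 5.3. What no intervals can achieve.

Return to $X^\circ$ and consider procedures that retain predictor $p$. Allow any interval for $\beta_{p\cdot\hat M}$ that is computed from $Y$, $\hat M$ and independent randomization. Its *standardized length* is its length multiplied by $\|X_{p\cdot\hat M}\|$.

**Theorem 5.1.** *Fix $\alpha<1/2$ and let $p\to\infty$. Suppose that the interval has coverage at least $1-\alpha$ for all pairs $(\beta,\hat M)$ in one of the following classes. Then, for some pair in that class, its standardized length is at least the stated amount with probability at least $1-2\alpha-o(1)$.*

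*(a) Label-blind procedures and $D(\beta)\le D$, where $D\le p-1$ and $D\to\infty$: length $\sqrt D/2$.*

*(b) All procedures and $\|\beta\|_\infty\le3\sqrt{\log p}$: length $\sqrt p/2$.*

*(c) Label-blind procedures and $\|\beta\|^2\le p$: length $c(p/\log p)^{1/6}$.*

Parts (a) and (c) match (5.2) up to logarithms. In part (b) we have $D(\beta)\le7$, so label-blindness cannot be dropped from Corollary 3.1. The proof of (a) explains the role of $D$: a predictor with an effect size of its own can be recognized from the data, and so it has in effect a name.

## 6. Summary and discussion.

In the designs studied here, the $\sqrt p$ cost of universal validity has two sources. One is centering at least squares estimates, and the other is protection against procedures that know which coefficient is which. When both are removed, the cost is at most the square root of the number of distinguishable effect sizes and exceptional directions, up to logarithms. The pooling design shows that the dependence on the number of effect sizes is sharp.

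Several limitations remain:

- The results concern attainable widths. The constants are large, and (4.1) searches a superpolynomial family. A practical implementation remains to be found.
- For fixed coefficients we need a symmetric design and Condition W. Without symmetry, Theorem 3.1 is a guarantee on average over labelings. Without Condition W, we treat only the random effects of Theorem 3.2.
- Subject-matter knowledge about a predictor is allowed only if the predictor is declared as named in advance. Each named predictor counts toward $k$.
- We have not determined the best powers of $\log p$, and the proofs use Gaussian errors throughout.

## Appendix: Proofs

We use the following standard facts [Brascamp and Lieb (1976), Bakry, Gentil and Ledoux (2014)]. Suppose that a distribution is proportional to $e^{-\kappa\|x\|^2/2}$ times a log-concave measure. If $g$ is $a$-Lipschitz, then
$$\operatorname{Var}g\le a^2/\kappa,\qquad\mathbf P[\pm(g-\mathbf Eg)>r]\le e^{-\kappa r^2/(2a^2)}.\tag{A.1}$$

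### A.1. Proof of Proposition 4.1.

We may assume $\Pi\ne\Pi'$. Write $\Phi,m,H=\nabla^2\Phi$ for the quantities belonging to $\Pi$, and $\Phi',m',H'$ for those belonging to $\Pi'$. Dots denote time derivatives.

Let $S_t$ be $t\mu$ plus an independent standard Brownian motion, so that we may take $S=S_T$. For $t>0$ its density is
$$q_t(x)\propto\exp\{\Phi(t,x)-\|x\|^2/(2t)\}.$$
By the innovation theorem [Liptser and Shiryaev (2001)], $dS_t=m(t,S_t)\,dt+dB_t$ for a standard Brownian motion $B$. Put
$$\mathcal A=\partial_t+\tfrac12\Delta+m\cdot\nabla,\qquad\mathcal L=\Delta+\nabla\log q_t\cdot\nabla.$$

Stability makes every tilted distribution sub-Gaussian about its mean, with variance proxy $V$. Hence each spatial derivative of $\Phi$ and $\Phi'$ of order at least two is bounded, and $m,m'$ grow at most linearly. The density $q_t$ has Gaussian tails for $0<t\le2T$. These facts justify the differentiations and integrations by parts below.

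*Step 1: Evolution equations.* Both $\Phi$ and $\Phi'$ solve
$$\partial_t\Phi+\tfrac12(\Delta\Phi+\|\nabla\Phi\|^2)=0.$$
Thus $f=\Phi'-\Phi$ and $u=\nabla f=m'-m$ satisfy
$$\mathcal Af=-\tfrac12\|u\|^2,\qquad\mathcal Au=F:=-H'u.\tag{A.2}$$
Also $\|\nabla u\|=\|H'-H\|\le V$, because $0\preceq H,H'\preceq VI$.

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|_t$ for the inner product and norm of vector fields in $L^2(q_t)$. Define
$$a(t)=|u|_t^2,\qquad\mathcal E(t)=\sum_i\mathbf E\|\nabla u_i(t,S_t)\|^2\le dV^2.$$
We have $a(t)>0$ for $t>0$, since otherwise uniqueness of Laplace transforms gives $\Pi=\Pi'$. By (A.2),
$$\dot a=\mathcal E+2\langle u,F\rangle,\qquad\text{so}\qquad\mathcal E-2Va\le\dot a\le\mathcal E.\tag{A.3}$$

Differentiating (A.2) gives $\mathcal A\nabla u_i=\nabla F_i-H\nabla u_i$. Put $h=\sum_i\mathbf E\,\nabla u_i^TH\nabla u_i$, so that $0\le h\le V\mathcal E$. Integrating the term in $\nabla F$ by parts, we obtain
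$$\dot{\mathcal E}=\sum_i\mathbf E\|\nabla^2u_i\|_{\mathrm F}^2-2\langle\mathcal Lu,F\rangle-2h.$$
Since $-\nabla^2\log q_t=I/t-H$, the integrated Bochner identity reads
$$|\mathcal Lu|_t^2=\sum_i\mathbf E\|\nabla^2u_i\|_{\mathrm F}^2+\mathcal E/t-h.$$
With $v=\mathcal Lu-F$, the last two displays give
$$\dot{\mathcal E}\ge|v|_t^2-|F|_t^2-(1/t+V)\mathcal E.\tag{A.4}$$

*Step 2: An almost monotone quotient.* We have $\mathcal E=-\langle u,v+F\rangle$ and $\dot a=-\langle u,v-F\rangle$. Therefore
$$\mathcal E\dot a=\langle u,v\rangle^2-\langle u,F\rangle^2\le a|v|_t^2.$$
Let $\Lambda=\mathcal E/a$. Since $|F|_t^2\le V^2a$, (A.4) implies
$$\dot\Lambda\ge-V^2-(1/t+V)\Lambda.$$
So $\Theta(t)=te^{Vt}\Lambda(t)$ satisfies $\dot\Theta\ge-V^2te^{Vt}$. As $2VT=1/4$,
$$\Theta(t_2)\ge\Theta(t_1)-1\qquad(0<t_1\le t_2\le2T).\tag{A.5}$$

*Step 3: A large discrepancy cannot appear suddenly.* Suppose $a(T)\ge V$. By (A.3),
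$$a(2T)\le a(T)+TdV^2\le(1+d)a(T).$$
If $\Theta(T)\ge1$, then (A.5) gives $\Lambda(t)\ge(\Theta(T)-1)/(3T)$ on $[T,2T]$. Integrating $\dot a/a\ge\Lambda-2V$ over this interval yields
$$(\Theta(T)-1)/3-1/4\le\log(1+d).$$
Whether or not $\Theta(T)\ge1$, it follows that $\Theta(T)+1\le L_d:=6\log(d+2)$.

By (A.5) again, $\dot a/a\le\Lambda\le2L_d/T$ on $[T/2,T]$. Consequently
$$a(t)\ge a(T)/e\quad\text{for all }t\in\mathcal T:=[T-T/(2L_d),\,T].\tag{A.6}$$

*Step 4: Tail bounds.* For $t\le T$ we have $-\nabla^2\log q_t\succeq7VI$, and $\|u(t,\cdot)\|$ is $V$-Lipschitz. By (A.1), the mean of $\|u(t,S_t)\|$ lies between $\sqrt{a(t)}-\sqrt V$ and $\sqrt{a(t)}$. Moreover each of the events
$$\|u(t,S_t)\|>\sqrt{a(t)}+\sqrt{Vs},\qquad\|u(t,S_t)\|<\sqrt{a(t)}-2\sqrt{Vs}\tag{A.7}$$
has probability at most $e^{-s}$.

If $a(T)\le1024\,eVL_ds$, the first bound proves the proposition.

Otherwise (A.6) applies. The second bound in (A.7) then gives, for each $t\in\mathcal T$,
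$$\mathbf P\big[\|u(t,S_t)\|^2<a(T)/(4e)\big]\le e^{-s}.$$
By Markov's inequality, except with probability $2e^{-s}$, this happens for at most half of the times in $\mathcal T$. In that case
$$Q:=\int_0^T\|u(t,S_t)\|^2dt\ge\frac{T}{4L_d}\cdot\frac{a(T)}{4e}\ge8s.$$

Finally, $f(0,0)=0$, so (A.2) and Itô's formula give $f(T,S_T)=\int_0^Tu\cdot dB-Q/2$. Hence
$$\mathbf E\,e^{f(T,S_T)/2+Q/8}=\mathbf E\exp\Big(\tfrac12\int_0^Tu\cdot dB-Q/8\Big)\le1.$$
Thus $\mathbf P[f(T,S_T)\ge0,\ Q\ge8s]\le e^{-s}$, and so $\mathbf P[f(T,S_T)\ge0]\le3e^{-s}$. ∎

### A.2. Proof of Lemmas 4.1 and 4.2.

Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and put $\psi=\varphi_{1/8}$ and $h=1/(5\sqrt\lambda)$. By Poisson summation, for every $a$ and every $v\ge1/16$,
$$\Big|h\sum_{y\in h\mathbb Z}\varphi_v(y-a)-1\Big|\le2\sum_{i\ge1}e^{-2\pi^2vi^2/h^2}\le3p^{-30}.$$
Let $\kappa_b$ be the distribution on $h\mathbb Z$ proportional to $\psi(y-b)$. Since
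$$\psi(y-b)\psi(x-y)=\varphi_{1/4}(x-b)\,\varphi_{1/16}\big(y-(x+b)/2\big),$$
we have, for all $x$ and $b$,
$$\sum_y\kappa_b(y)\psi(x-y)=(1+\vartheta)\varphi_{1/4}(x-b),\qquad|\vartheta|\le p^{-29}.\tag{A.8}$$
Also $\kappa_b\{|y-b|>3\sqrt\lambda\}\le p^{-30}$. Given $m$ cells, let $\mathcal Y$ be the set of lattice points within $3\sqrt\lambda$ of them. Then $|\mathcal Y|\le36m\lambda$. Write $\bar G=\int\kappa_b\,G(db)$.

*Lemma 4.1.* By (A.8), each $f_G$ with $G\in\mathcal C$ is within $p^{-19}$ of $\sum_{y\in\mathcal Y}\bar G(y)\psi(\cdot-y)$ in both norms. Choose a maximal $\mathcal G\subset\mathcal C$ whose vectors $(\bar G(y))_{y\in\mathcal Y}$ are $p^{-12}$-separated in $\ell_1$. A volume comparison gives $|\mathcal G|\le(3p^{12})^{|\mathcal Y|}$. Maximality and $\|\psi\|_\infty<2$ give the stated accuracy. ∎

*Lemma 4.2.* Draw independent variables from $\kappa_{b_1},\dots,\kappa_{b_q}$ and permute them uniformly. Call the result $\xi$. Then $\xi\in\mathcal Y^q$ except with probability $p^{-29}$.

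Fix $y\in\mathcal Y^q$, with empirical distribution $\hat G$, and put $r=\hat G/\bar G_0$. By the arithmetic–geometric mean inequality,
$$\mathbf E\prod_jr(\xi_j)=\prod_j\int r\,d\kappa_{b_j}\le\Big(\int r\,d\bar G_0\Big)^q=1.$$
So the probability that $\xi$ is a rearrangement of $y$ is at most $\bar G_0^{\otimes q}(y)/\hat G^{\otimes q}(y)$.

All rearrangements are equally likely. By the method of types [Cover and Thomas (2006), Theorem 11.1.3], there are at least $(q+1)^{-|\mathcal Y|}/\hat G^{\otimes q}(y)$ of them. Hence
$$\mathbf P[\xi=y]\le(q+1)^{|\mathcal Y|}\,\bar G_0^{\otimes q}(y).$$

Now add independent $\mathcal N(0,1/8)$ noise to every coordinate. By (A.8), the density obtained from $\xi$ is within a factor 2 of the density of $W$. Likewise, the density obtained from $\bar G_0^{\otimes q}$ is within a factor 2 of $\prod_jf_{G_0}(w_j)$. Therefore
$$\mathbf P[W\in B]\le2p^{-29}+4(p+1)^{36D\lambda}\int_B\prod_jf_{G_0}(w_j)\,dw.\qquad∎$$

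### A.3. Proof of Lemma 4.3.

We use the decomposition of Bauerschmidt and Bodineau (2019). Tilt (4.5) by $e^{x^T\mu-t\|\mu\|^2/2}$, where $\mu=Ub+\nu$ and $t\le1/4$. The resulting distribution of $b$ is proportional to
$$e^{b^TJb/2}\prod_jg_j(db_j),\qquad J=(1-T+t)\big((1+\delta)I-U^TU\big).$$
Here $0\preceq J\preceq4\delta I$, and each $g_j$ is supported on an interval of length at most $2\rho$. The cumulant generating function $\chi_j$ of $g_j$ therefore satisfies $0\le\chi_j''\le\rho^2$.

Introduce $\zeta\mid b\sim\mathcal N(J^{1/2}b,I)$. The marginal density of $\zeta$ is proportional to
$$\exp\Big\{-\|\zeta\|^2/2+\sum_j\chi_j\big((J^{1/2}\zeta)_j\big)\Big\}.$$
Its negative logarithm has Hessian at least $(1-4\delta\rho^2)I=I/2$.

Given $\zeta$, the $b_j$ are independent. For a unit vector $v$ we thus have $\operatorname{Var}(v^Tb\mid\zeta)\le\rho^2$. The function $\mathbf E[v^Tb\mid\zeta]$ is $2\sqrt\delta\rho^2$-Lipschitz, so by (A.1) its variance is at most $8\delta\rho^4=\rho^2$. Hence $\operatorname{Cov}b\preceq2\rho^2I$ and
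$$\operatorname{Cov}\mu\preceq2(1+\delta)\rho^2I\preceq VI.$$
Finiteness of $\Phi$ follows from bounded support. ∎

### A.4. Proof of Theorem 3.1.

Let $\mathcal I$ be the set of the $D=D(\beta)$ occupied cells. Let $\mathcal I^*$ consist of the cells within index distance 14 of $\mathcal I$, so that $|\mathcal I^*|\le29D$. Let $G_0$ be the empirical distribution of $\beta_A$. Write
$$b^0=(\beta_\pi)_A,\qquad\nu_N=X_N\beta_N,\qquad\nu^0=U'b^0+\nu_N.$$
Let $\bar\nu$ be a point of $L_0$ nearest to $\nu^0$, so that $\|\bar\nu-\nu^0\|\le p^{-2}$.

By (4.4), we can represent the average of the two replicates as
$$\bar Y=UW+\nu^0+\eta,\qquad W=b^0+g/2.\tag{A.9}$$
Here $\pi$, $g\sim\mathcal N(0,I)$ and $\eta\sim\mathcal N(0,I/2-UU^T/4)$ are independent. Note that $\operatorname{Cov}\eta\succeq I/8$.

Call the event
$$\max_{j\in\hat M}|\ell_{j\cdot\hat M}^T(Y^*-\tilde\mu)|>\hat K-3\sqrt\lambda$$
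a *prediction failure*. By (4.3), coverage follows once its probability is shown to be $O(p^{-2})$.

*Step 1: A good event.* Each $z_j-b^0_j$ is a centered normal variable with variance less than 5. Except with probability $O(p^{-2})$,
$$\|z-b^0\|_\infty\le7\sqrt\lambda,\qquad\|W-b^0\|_\infty\le2\sqrt\lambda,\qquad\|Y_0-\mu\|\le2\sqrt p.\tag{A.10}$$
On this event $\mathcal I\subset\hat{\mathcal I}\subset\mathcal I^*$. With (4.7), this proves (3.1).

For $\mathcal I\subset\mathcal J\subset\mathcal I^*$ and $\nu\in L_0$, let $B_{\mathcal J,\nu}$ be the set of values of $(W,\mathcal O)$ for which:

(i) a prediction failure occurs;

(ii) $\hat{\mathcal I}=\mathcal J$, $\ \|Y_0-Uz-\nu\|\le2p$ and $\|\nu-U'z-\nu_N\|\le2p^2$;

(iii) $\|W-z\|_\infty\le9\sqrt\lambda$, and $f_{G_0}(W_j)\ge p^{-10}$ for all $j$.

On (A.10), condition (ii) holds with $\mathcal J=\hat{\mathcal I}$ and $\nu=\bar\nu$. Indeed,
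$$Y_0-Uz-\nu^0=(Y_0-\mu)-U(z-b^0),\qquad\nu^0-U'z-\nu_N=U'(b^0-z),$$
and these vectors have norms at most $p$ and $p^2$. Condition (iii) also holds, because $f_{G_0}(W_j)\ge p^{-1}\varphi_{1/4}(2\sqrt\lambda)$. It remains to bound the probability that $(W,\mathcal O)\in\bigcup_{\mathcal J}B_{\mathcal J,\bar\nu}$.

*Step 2: Passage to independent coefficients.* Replace $\nu^0$ by $\bar\nu$ in (A.9). Since $\operatorname{Cov}\eta\succeq I/8$, this changes the distribution of $(\pi,W,\mathcal O)$ by at most $2p^{-2}$ in total variation.

Now $\mathcal O=\Psi(UW+\bar\nu,\zeta)$ for a fixed map $\Psi$, where $\zeta=(\eta,Y-Y^*,Z',\omega)$ is independent of $(\pi,W)$. Our event is contained in
$$\bigcup_{\mathcal J}\bigcup_{\nu\in L_0}\big\{(W,\Psi(UW+\nu,\zeta))\in B_{\mathcal J,\nu}\big\},$$
which depends only on $(W,\zeta)$.

Let $\mathbf P_{G,\nu}$ denote the model in which the $b_j$ are independent draws from $G$, $W=b+g/2$, and $\mathcal O=\Psi(UW+\nu,\zeta)$. In this model $\mathcal O$ is generated exactly as in Section 4.2, with $\mu=Ub+\nu$. Apply Lemma 4.2 for each value of $\zeta$, and then a union bound. The probability of our event is at most
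$$p^{-2}+e^{CD\lambda^2}\sum_{\mathcal J}\sum_{\nu\in L_0}\mathbf P_{G_0,\nu}[B_{\mathcal J,\nu}].\tag{A.11}$$

*Step 3: Passage to a candidate.* Fix $\mathcal J$, and choose $G\in\mathcal G(\mathcal J)$ with $\|f_G-f_{G_0}\|_\infty\le p^{-11}$. On (iii) we have $f_G(W_j)\ge(1-1/p)f_{G_0}(W_j)$. Therefore
$$\mathbf P_{G_0,\nu}[B_{\mathcal J,\nu}]\le4\,\mathbf P_{G,\nu}[B_{\mathcal J,\nu}].$$
Also on (iii),
$$\mathbf P_{G,\nu}\big[|b_j-W_j|>3\sqrt\lambda\ \big|\ W,\zeta\big]\le\frac{\varphi_{1/4}(3\sqrt\lambda)}{f_G(W_j)}\le2p^{-8}.$$
So, given $(W,\zeta)$ satisfying (iii), we have $b\in\mathcal Z$ with probability at least $1/2$. It follows that
$$\mathbf P_{G_0,\nu}[B_{\mathcal J,\nu}]\le8\,\mathbf P_{G,\nu}[\text{(i)},\ \text{(ii)},\ b\in\mathcal Z].\tag{A.12}$$

*Step 4: The error under a candidate.* The event (ii) is determined by $Y_0$. Under $\mathbf P_{G,\nu}$, condition on a value of $Y_0$ satisfying (ii) and on $b\in\mathcal Z$. Then $\mathcal F$ and $s$ are fixed, and $\mu$ has distribution $\Pi_{G,\nu}\in\mathcal F$.

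Given $\mu$, the variables $S$ and $Y^*$ keep their independent Gaussian distributions. Since $Y=S+(1-T)Y_0$, the selected vectors are functions of $(S,\omega)$. Set $\ell_j=\ell_{j\cdot\hat M}$ for $j\in\hat M$ and $\ell_j=0$ otherwise. Lemma 4.3 and Corollary 4.1 bound the conditional probability of (i) by $5p|\mathcal F|e^{-s}$.

*Step 5: Summation.* If (ii) holds and $b\in\mathcal Z$, then $\|\nu-U'b-\nu_N\|\le3p^2$. For each $b$, at most $(6p^5+1)^{2k}$ points of $L_0$ satisfy this inequality. The distribution of $b$ does not depend on $\nu$, so
$$\sum_{\nu\in L_0}\mathbf P_{G,\nu}[\text{(ii)},\ b\in\mathcal Z]\le(6p^5+1)^{2k}.$$
There are at most $2^{29D}$ sets $\mathcal J$, and each has $|\mathcal J|\ge D$. By (4.6), (4.7) and (A.12), the second term of (A.11) is at most
$$2^{29D}\max_{\mathcal J}\exp\{(C-C_2)(|\mathcal J|\lambda^2+k\lambda)\}.$$
For $C_2$ large enough this is at most $p^{-2}$. The exceptional probabilities add up to $O(p^{-2})\le1/p$. ∎

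### A.5. Proof of Theorem 3.2.

Put $V=2$ and $T=1/16$. A log-concave variable with second moment at most $R^2$ exceeds $tR$ in absolute value with probability at most $Ce^{-ct}$ [Lovász and Vempala (2007)]. So Lemma 4.1 applies to this class with $m\le CR\sqrt\lambda$. It gives a net $\mathcal G$ of distributions from the class, with $\log|\mathcal G|\le CR\lambda^{5/2}$.

In the span of each set of at most $k$ columns, fix a cubic lattice of mesh $p^{-3}$. Let $L_0$ be the union of these lattices. Form (4.2). For $G\in\mathcal G$ and $\nu\in L_0$ with $\|Y_0-\nu\|\le p^3$, let $\Pi_{G,\nu}$ be the posterior distribution of $Xb+\nu$ given $Y_0$, when the $b_j$ are independent draws from $G$. These distributions form a family with
$$\log|\mathcal F|\le C(R\lambda^{5/2}+k\lambda).$$

The prior distribution of $Xb+\nu$ is log-concave, and every tilt of its posterior contains the factor $e^{-(1-T)\|\mu\|^2/2}$. By (A.1), all candidates are 2-stable. Define $\tilde\mu$ by (4.1), or by $\tilde\mu=Y$ if $\mathcal F$ is empty.

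Let $G_0$ be the true distribution and $G$ its approximation in the net. Choose $\nu\in L_0$ within $p^{-2}$ of $X\gamma$. Since $X_jX_j^T/4\preceq I/2$, for each $j$ the noise in $\bar Y$ can be written as $X_jg/2$ plus an independent Gaussian vector, with $g\sim\mathcal N(0,1)$.

Changing the distribution of one $b_j$ from $G_0$ to $G$ therefore changes that of $\bar Y$ by at most $\|f_G-f_{G_0}\|_1$ in total variation. Make all $p$ changes, and replace $X\gamma$ by $\nu$. The distribution of $\mathcal O$ changes by $O(p^{-2})$.

In the new model, $\|Y_0-\nu\|\le p^3$ except with probability $O(p^{-2})$. Condition on such a $Y_0$ and apply Corollary 4.1 with $s=C(R\lambda^{5/2}+k\lambda)$, for $C$ large. Together with (4.3), this proves the theorem. ∎

### A.6. Proof of Proposition 5.1.

Rescale the columns to have standard normal entries, which does not change the vectors $\ell_{j\cdot M}$. Let $Z=Y-\mu$. Choose orthonormal vectors $v_1,v_2$ with $v_1\propto X_p$ and $Z=\zeta v_1+rv_2$, $r>0$. Then $\zeta=O_P(1)$ and $r/\sqrt n\to1$ in probability.

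Select the columns $j<p$ with $(v_1^TX_j)(v_2^TX_j)>0$. Their number is $m=(1/2+o_P(1))p$. Let $F$ be the $m\times2$ matrix of their coordinates along $v_1,v_2$. By the law of large numbers,
$$F^TF/m\to\Sigma=\begin{pmatrix}1&2/\pi\\2/\pi&1\end{pmatrix}.$$

The Gram matrix $\Omega$ of their remaining $n-2$ coordinates is Wishart and, given $m$, independent of $F$. Put $\Gamma=F^T\Omega^{-1}F$. Given $F$, the matrix $\Gamma^{-1}$ is Wishart with $n-m$ degrees of freedom and scale $(F^TF)^{-1}$ [Muirhead (1982), Theorem 3.2.11]. Thus
$$\Gamma=\frac m{n-m}\big(\Sigma+o_P(1)\big).$$

By the Woodbury identity, the residuals of $v_1,v_2$ on the selected columns have Gram matrix $Q=(I+\Gamma)^{-1}$. Hence $Q_{11}\le1$, and $|Q_{12}|\ge cp/n$ with probability tending to one. For the model $M$ consisting of the selected columns and $X_p$,
$$|\ell_{p\cdot M}^TZ|=\frac{|\zeta Q_{11}+rQ_{12}|}{\sqrt{Q_{11}}}\ge r|Q_{12}|-|\zeta|.$$
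As $p/\sqrt n\to\infty$, this exceeds $c'p/\sqrt n$ with probability tending to one. The conditional probability of the same event given $X$ then tends to one in probability. This proves the claim about the quantile. ∎

### A.7. Proof of Theorem 5.1.

*A randomized configuration.* Fix $m\le p-1$ and numbers $a_1,\dots,a_m$. Let $u_1,\dots,u_m$ be independent standard normal variables, and let $\epsilon$ be an independent random sign. Put $\beta_i=a_i+u_i$ for $i\le m$, and let all other coefficients be zero.

The variables
$$r_i=u_i-(Y_i-a_i)/2,\qquad i\le m,$$
are independent $\mathcal N(0,1/2)$ and independent of $Y$. For given $(u,\epsilon)$, consider the procedure that pools the groups in
$$B=\{p\}\cup\{i\le m:\epsilon r_i>0\}.$$
By (5.1), its standardized target is
$$\ell_{p\cdot\hat M}^T\mu=\theta(Y,B)+\epsilon\Delta,\qquad\Delta=|B|^{-1/2}\sum_{i\in B\setminus\{p\}}|r_i|,$$
where $\theta(Y,B)=|B|^{-1/2}\sum_{i\in B\setminus\{p\}}(Y_i+a_i)/2$. As $m\to\infty$, we have $\Delta/\sqrt m\to(2\pi)^{-1/2}$ in probability.

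The vector $(\epsilon r_i)_i$ is independent of $(\epsilon,Y)$. So $\epsilon$ remains uniform given $Y$, $B$, $\Delta$ and the interval. An interval of standardized length less than $2\Delta$ therefore misses with conditional probability at least $1/2$.

If the average noncoverage is at most $\alpha+o(1)$, it follows that
$$\mathbf P\big[\text{standardized length}\ge\sqrt{m+1}/2\big]\ge1-2\alpha-o(1).\tag{A.13}$$
It remains to show that, outside an event of probability $o(1)$, the configuration agrees with one from the relevant class. This gives the required average noncoverage, and then (A.13) holds for some fixed admissible $(u,\epsilon)$.

*Part (b).* Take $m=p-1$ and $a_i=0$. With probability $1-o(1)$ we have $\|u\|_\infty\le3\sqrt\lambda$.

*Part (a).* Take $m=D-1$ and $a_i=20i\sqrt\lambda$. Then $D(\beta)\le D$ always. For given $(u,\epsilon)$, define the following procedure. For each anonymous predictor $j$, let $i$ be the integer nearest to $X_j^TY/(20\sqrt\lambda)$. Drop the predictor if and only if
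$$1\le i\le m\quad\text{and}\quad\epsilon\big(u_i-(X_j^TY-a_i)/2\big)>0.$$
This procedure applies the same function to every $X_j^TY$, so it is label-blind. With probability $1-o(1)$ it finds $i=j$ for all $j\le m$ and $i=0$ for all other anonymous $j$. It then coincides with the procedure above.

*Part (c).* Use the construction of part (a) with $m=\lfloor(p/(529\lambda))^{1/3}\rfloor$. On the event $\|u\|_\infty\le3\sqrt\lambda$ we have $\|\beta\|^2\le m(23m\sqrt\lambda)^2\le p$. ∎
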